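# An Elementary Proof of Exact Recovery for Clustering from General Pairwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lim, Chen and Xu (2017) proved that two convex programs recover hidden clusters or bi-clusters from arbitrary pairwise labels, under conditions on the means and variances of the weights given to the labels. We give a short proof of their main theorem in full generality, with an explicit constant. It uses only the singular value decomposition, Markov's inequality and the union bound. A single counting argument of a few lines replaces both the matrix and the scalar Bernstein inequalities. The same two lemmas also give the extension of the theorem to unbounded weights.

**Keywords:** graph clustering, bi-clustering, convex relaxation, exact recovery, moment method

## 1. Introduction

In many clustering problems, what is observed about a pair of nodes is richer than an edge or its absence. It may be a number, a category or a history of interactions. Lim, Chen and Xu (2017), abbreviated LCX below, call any such observation a *label*. They assign a real weight to each label and maximize the total weight within clusters over a convex relaxation of the set of clusterings. Their main theorem says that this recovers the true clusters once the mean weight is sufficiently positive within clusters and sufficiently negative across them. Their guarantees for weighted, partially observed and time-varying graphs are derived from it.

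The original proof splits the weight matrix into four parts and treats three of them with a subgradient inequality for the nuclear norm. Each of the three has its own concentration lemma, and two of these lemmas remain when the weights are bounded. The lemmas rest on the scalar Bernstein inequality and on the matrix Bernstein inequality of Tropp (2012), which is derived there from Lieb's concavity theorem.

In this paper we prove the theorem from first principles, in two steps.

1. A deterministic lemma reduces recovery to two requirements on the noise matrix: a small spectral norm, and small row and column means within each block.
2. One count verifies both requirements. A power of a row sum and a diagonal entry of a matrix power both expand into words whose letters are independent random variables. In a word of length $q$, a new letter can be chosen in at most $n$ ways and a repeated letter in at most $q$ ways.

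This count ignores the geometry of the walks that the words encode, which is the difficult part of the usual trace method. The loss is a factor $\sqrt{\log n}$ in the variance term, and the theorem allows exactly that factor. Sums, symmetric matrices and rectangular matrices are therefore handled together, with no lower bound on the variance.

### 1.1 Related Work

The theorems proved here are due to LCX. A version for discrete labels appeared in Lim et al. (2014). The closest other analyses of nuclear-norm relaxations are those of Ames and Vavasis (2011), Chen et al. (2014), Chen and Xu (2016) and Jalali et al. (2015); see also the survey by Li et al. (2021). All the proofs of this type that we know import their spectral norm estimate from random matrix theory.

We claim no new idea in the deterministic step. Our certificate is the standard subgradient of the nuclear norm used in these works, and the description of its entries by row, column and block means is Lemma 16 of LCX. Doubly centered blocks also appear in the certificate of Li et al. (2021, Section 2). We use the certificate once, for the whole matrix, and verify it directly.

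The trace method goes back to Wigner (1955). Füredi and Komlós (1981), Vu (2007) and Lu and Peng (2013) use careful encodings of closed walks to obtain the sharp leading term $2\sigma\sqrt n$ for entries of variance $\sigma^2$ bounded by $B$. Those estimates need a lower bound on the variance, such as $\sigma\sqrt n\ge CB\log^2 n$ in Vu's theorem, and so do not reach the sparsest instances covered here. Bandeira and van Handel (2016) obtain sharper bounds than ours by a comparison with Gaussian matrices. Tropp (2015) gives an elementary treatment of the expected norm of a general independent sum, through symmetrization and a matrix Khintchine inequality. For scalar sums, expanding an even power and discarding the terms with an unrepeated variable is folklore; see, for example, Hsu (2020).

The estimates in our counting lemma are thus known. Our contribution is the observation that one coarse count proves all the estimates that the recovery theorem needs.

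## 2. Problem Setup

The rows of an $n_1\times n_2$ label matrix $L$ are partitioned into clusters $C_1,\dots,C_r$, and its columns into clusters $C'_1,\dots,C'_r$. Let $n=\max\{n_1,n_2\}\ge2$, and let $K$ be the smallest size of any of these clusters. We call $C_k\times C'_{k'}$ a *block*, and a *diagonal block* if $k=k'$. The true cluster matrix $Y^*$ equals $1$ on the diagonal blocks and $0$ elsewhere.

The label $L_{ij}$ has distribution $\mu$ if $Y^*_{ij}=1$ and distribution $\nu$ otherwise, where $\mu$ and $\nu$ are probability measures on an arbitrary measurable space $\mathcal L$. There are two settings.

- In *bi-clustering*, all the labels are independent.
- In *clustering*, $C_k=C'_k$ for all $k$, the matrix $L$ is symmetric, and the labels $L_{ij}$ with $i\le j$ are independent.

Given a measurable weight function $w:\mathcal L\to\mathbb R$, put $W_{ij}=w(L_{ij})$. Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The programs of LCX are

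$$\max_Y\ \langle W,Y\rangle\quad\text{s.t.}\quad Y\succeq0,\quad 0\le Y_{ij}\le1\ \ \forall i,j, \tag{1}$$

which applies to clustering, and

$$\max_Y\ \langle W,Y\rangle\quad\text{s.t.}\quad \|Y\|_*\le\|Y^*\|_*,\quad 0\le Y_{ij}\le1\ \ \forall i,j, \tag{2}$$

which applies to both settings.

In clustering, $Y^*$ is feasible for (1), and every $Y$ feasible for (1) has $\|Y\|_*=\operatorname{tr}Y\le n=\|Y^*\|_*$. It therefore suffices to prove that $Y^*$ is the unique solution of (2).

## 3. Theoretical Results

The following is Theorem 2 of LCX with an explicit constant. The number of clusters and the ratios of their sizes are unrestricted.

**Theorem 1 (Main)** *Let $b>0$, and suppose that $|w|\le b$ almost everywhere under $\mu$ and $\nu$. Put $\sigma_\nu^2=\operatorname{Var}_\nu w$ and $\sigma^2=\max\{\operatorname{Var}_\mu w,\operatorname{Var}_\nu w\}$. If, with $c=800$,*

$$-\mathbb E_\nu w\ \ge\ c\,\frac{b\log n+\sigma_\nu\sqrt{K\log n}}{K}, \tag{3}$$

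$$\mathbb E_\mu w\ \ge\ c\,\frac{b\log n+\sigma\sqrt{n\log n}}{K}, \tag{4}$$

*then with probability at least $1-n^{-10}$ the programs (1) and (2) have $Y^*$ as their only solution.*

The requirement $b>0$ is implicit in LCX, since $b=0$ makes the objective identically zero. The proof is in Sections 4.1–4.3.

### 3.1 Unbounded Weights

LCX also allow labels that reveal with certainty whether two nodes belong together. Let $0<b<b_\infty$ and $\mathcal L_\infty=\{l:|w(l)|>b_\infty\}$, and assume that $|w|\le b$ outside $\mathcal L_\infty$. The function $w$ is *consistent* if $\mu(w<-b_\infty)=\nu(w>b_\infty)=0$. Let $\tilde w$ equal $0$ on $\mathcal L_\infty$ and $w$ elsewhere, and put

$$s=\mu(\mathcal L_\infty),\qquad \xi=\max_k\max\Big\{\sqrt{|C_k|/|C'_k|},\ \sqrt{|C'_k|/|C_k|}\Big\}.$$

The next statement is their Theorem 9, with its last condition multiplied through by $Kb_\infty$.

**Theorem 2** *There is a universal constant $c$ with the following property. Let $w$ be consistent, let $\beta\ge1$ and $\ell=\beta\log n$, and define $\sigma_\nu,\sigma$ as in Theorem 1 using $\tilde w$. Suppose that*

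$$\mathbb E_\mu\tilde w\ge0,\qquad -\mathbb E_\nu\tilde w>c\,\frac{b\ell+\sigma_\nu\sqrt{K\ell}}{K}, \tag{5}$$

*and that either*

$$\mathbb E_\mu\tilde w>c\,\frac{b\ell+\sigma\sqrt{n\ell}}{K} \tag{6}$$

*or*

$$G:=K(\mathbb E_\mu\tilde w+b_\infty s)>c\max\{b_\infty\ell,\ b\xi\ell,\ n\sigma^2/b_\infty\}. \tag{7}$$

*Then with probability at least $1-n^{-\beta}$ the programs (1) and (2) have $Y^*$ as their only solution.*

The proof is in Section 4.4, and Remark 6 covers $0<\beta<1$.

## 4. Proof of Theorems 1 and 2

### 4.1 Notation

A *line* is a row or a column of a single block. There are $(n_1+n_2)r\le2n^2$ lines, each with between $K$ and $n$ entries. In both settings, the labels on any one line are independent.

Let $u_k$ and $v_k$ be the indicator vectors of $C_k$ and $C'_k$, scaled to unit length, and let $g_k=\sqrt{|C_k||C'_k|}\ge K$. Then $Y^*=\sum_k g_ku_kv_k^\top$ is a singular value decomposition, so $\|Y^*\|_*=\sum_kg_k$. Put

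$$P=\sum_ku_ku_k^\top,\qquad Q=\sum_kv_kv_k^\top,\qquad H=\sum_ku_kv_k^\top .$$

The orthogonal projections $P$ and $Q$ average a vector over each cluster. The matrix $H$ equals $1/g_k$ on the $k$-th diagonal block and $0$ off the diagonal blocks.

### 4.2 Preliminary Lemmas

The first lemma is deterministic.

**Lemma 3** *Let $W=A+Z$, where $A$ takes a constant value $a_{kk'}$ on each block $C_k\times C'_{k'}$, positive if $k=k'$ and negative otherwise. Suppose that*

*(i) the mean of $Z$ on each line of each block $C_k\times C'_{k'}$ is less than $|a_{kk'}|/4$ in absolute value;*

*(ii) $\|Z\|<g_ka_{kk}/4$ for every $k$.*

*Then $\langle W,Y^*-Y\rangle>0$ for every $Y\ne Y^*$ that is feasible for (2).*

**Proof** Let $\lambda=\|Z\|$ and

$$M=\lambda H+(I-P)Z(I-Q).$$

The two summands have orthogonal ranges, and $\|Hx\|=\|Qx\|$. Hence

$$\|Mx\|^2\le\lambda^2\|Qx\|^2+\lambda^2\|(I-Q)x\|^2=\lambda^2\|x\|^2,$$

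so $\|M\|\le\lambda$. Also $u_k^\top Mv_k=\lambda$. Expanding $Y$ in its singular value decomposition gives

$$\langle M,Y\rangle\le\lambda\|Y\|_*\le\lambda\sum_kg_k=\langle M,Y^*\rangle. \tag{8}$$

Now consider

$$W-M=A+PZ+ZQ-PZQ-\lambda H.$$

At a position in the block $C_k\times C'_{k'}$, the entries of $PZ$ and $ZQ$ are means of $Z$ on lines of that block, and the entry of $PZQ$ is an average of such means. By (i) and (ii), each of the four terms after $A$ is less than $|a_{kk'}|/4$ in absolute value there. Thus $W-M$ is strictly positive where $Y^*_{ij}=1$ and strictly negative where $Y^*_{ij}=0$. Since $0\le Y_{ij}\le1$ and $Y\ne Y^*$, we get $\langle W-M,Y\rangle<\langle W-M,Y^*\rangle$. Adding this to (8) proves the lemma. ∎

The second lemma supplies all the concentration that we need.

**Lemma 4** *Let $(X_e)$ be independent centered random variables with $|X_e|\le B$ and $\mathbb EX_e^2\le\sigma^2$, where $B>0$. For an even integer $q\ge2$, put*

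$$\tau=\tau(m,\sigma)=4\big(Bq+\sigma\sqrt{mq}\big).$$

*(a) If $S$ is a sum of at most $m$ distinct variables $X_e$, then $\mathbb P(|S|>\tau)\le2^{-q}$.*

*(b) Let $Z$ have at most $m$ rows and at most $m$ columns. Suppose that its entries are distinct variables $X_e$, or that it is symmetric and its entries on and above the diagonal are distinct variables $X_e$. Then $\mathbb P(\|Z\|>\tau)\le m2^{-q}$.*

**Proof** Let $T$ be either $S^q$ or a fixed diagonal entry of $(ZZ^\top)^{q/2}$. Multiplying out expresses $T$ as a sum of products $X_{e_1}\cdots X_{e_q}$ over a set of distinct words $e_1\dots e_q$, in which *each prefix has at most $m$ possible next letters*. For $S^q$ this is clear. For the matrix, a word lists the edges of a closed walk with a fixed starting index. The walk alternates between rows and columns, and in the symmetric case its edges are unordered pairs. A prefix determines the walk so far, and at most $m$ edges leave the current index.

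A word in which some letter occurs exactly once has expectation zero. Every other word has $d\le q/2$ distinct letters. Its expectation is at most $\sigma^{2d}B^{q-2d}$, because $\mathbb E|X_e|^j\le\sigma^2B^{j-2}$ for $j\ge2$.

To specify a word with $d$ distinct letters, choose the $d$ positions at which a letter first appears, and then fill in the word from left to right. There are at most $m$ choices at each of these positions, and at most $q$ at each other position, where an earlier letter is repeated. Therefore

$$\mathbb ET\le\sum_{d\le q/2}\binom qd m^dq^{q-d}\sigma^{2d}B^{q-2d}=\sum_{d\le q/2}\binom qd\big(\sigma\sqrt{mq}\big)^{2d}(Bq)^{q-2d}\le2^q\Big(\frac\tau4\Big)^q=2^{-q}\tau^q.$$

Both claims follow from Markov's inequality, using $\|Z\|^q\le\operatorname{tr}\big[(ZZ^\top)^{q/2}\big]$ for (b). ∎

### 4.3 Proof of Theorem 1

Let $A=\mathbb EW$ and $Z=W-A$. Then $A$ equals $\mathbb E_\mu w>0$ on the diagonal blocks and $\mathbb E_\nu w<0$ elsewhere. Apply Lemma 4 with $B=2b$ to $Z$ and to every line. Outside an event of probability at most $(n+2n^2)2^{-q}$, the matrix $Z$ and its sum $S$ over any line, of length $m$ say, satisfy

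$$\|Z\|\le\tau(n,\sigma),\qquad |S|\le\begin{cases}\tau(m,\sigma)&\text{in a diagonal block},\\ \tau(m,\sigma_\nu)&\text{in any other block}.\end{cases} \tag{9}$$

Take $q=2\lceil7\log_2n\rceil$. The failure probability is then at most $n^4\cdot n^{-14}=n^{-10}$. Since $q\le16\log_2n\le24\log n$, we have $\tau(m,\rho)\le192\,(b\log n+\rho\sqrt{m\log n})$ for every $\rho\ge0$. Conditions (3) and (4) therefore give

$$\frac{\tau(K,\sigma_\nu)}K<\frac{|\mathbb E_\nu w|}4,\qquad \frac{\tau(K,\sigma)}K\le\frac{\tau(n,\sigma)}K<\frac{\mathbb E_\mu w}4. \tag{10}$$

Every line has length $m\ge K$, and $\tau(m,\rho)/m$ decreases in $m$. So (9) and (10) give hypothesis (i) of Lemma 3. They also give hypothesis (ii), because $g_k\ge K$. Hence $Y^*$ is the unique solution. ∎

**Remark 5** *In clustering we have drawn the diagonal labels from $\mu$, as in the proof of LCX. The theorem also holds if the weights $W_{ii}$ are set to zero, or to any values in $[-b,b]$. With the same $A$, this changes $\|Z\|$ and the line sums in diagonal blocks by at most $2b$, while $K\,\mathbb E_\mu w/4-\tau(n,\sigma)\ge8b\log n>2b$.*

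### 4.4 Proof of Theorem 2

We shrink the large weights and apply the same two lemmas. Here $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$ that does not depend on $c$, and $c\ge1$ is taken sufficiently large. Let $q$ be the least even integer with $q\ge(\beta+5)\log_2n$, so that $q\lesssim\ell$.

Put $\tilde W_{ij}=\tilde w(L_{ij})$ and $h_k=Kb_\infty/g_k\le b_\infty$. Let $F_{ij}=h_k\mathbf 1\{L_{ij}\in\mathcal L_\infty\}$ on the $k$-th diagonal block, and $F_{ij}=0$ off the diagonal blocks. Let $W'$ be either $\tilde W$ or $\tilde W+F$. By consistency, $W-W'$ is almost surely nonnegative on the diagonal blocks and nonpositive elsewhere. Thus $\langle W,Y^*-Y\rangle\ge\langle W',Y^*-Y\rangle$ for every feasible $Y$, and it suffices to verify Lemma 3 for $W'$ with $A=\mathbb EW'$.

The matrix $\tilde Z=\tilde W-\mathbb E\tilde W$ satisfies (9) outside an event of probability at most $(n+2n^2)2^{-q}$. By (5), the first inequality of (10) holds for $\tilde w$. This verifies (i) off the diagonal blocks for either choice of $W'$. If (6) holds, then so does the rest of (10), and we take $W'=\tilde W$.

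Suppose instead that (7) holds, and take $W'=\tilde W+F$. Then $Z=\tilde Z+N$, where $N=F-\mathbb EF$, and

$$g_ka_{kk}=g_k\mathbb E_\mu\tilde w+Kb_\infty s\ge G.$$

For a matrix $X$, let $D(X)$ be the maximum of $\|X\|$ and all the numbers $g_k|\bar x|$, where $1\le k\le r$ and $\bar x$ is the mean of $X$ on a line of the $k$-th diagonal block. It remains to show that $D(Z)<G/4$.

Either side length $m$ of the $k$-th diagonal block satisfies $\sqrt{Km}\le g_k\le\min\{\xi m,\sqrt{nm}\}$. Multiplying the line bounds in (9) by $g_k/m$ therefore gives

$$D(\tilde Z)\lesssim b\xi\ell+\sigma\sqrt{n\ell}.$$

In the $k$-th diagonal block, the entries of $N$ are bounded by $h_k$ in absolute value and have variance at most $h_k^2s$. Apply Lemma 4 to each diagonal block and its lines, at a total further failure probability of at most $4n2^{-q}$. The norm of the block and its absolute line sums are then $\lesssim h_k(\ell+\sqrt{sm\ell})$, where $m$ is the longer side or the length of the line, respectively. For the norm, use $h_k\le b_\infty$ and $h_k\sqrt m\le b_\infty\sqrt K$. For the line means, use $g_kh_k=Kb_\infty$ and $m\ge K$. Since $N$ is block diagonal, we obtain

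$$D(N)\lesssim b_\infty\ell+b_\infty\sqrt{sK\ell}.$$

Finally, (7) and $Kb_\infty s\le G$ yield

$$D(Z)\le D(\tilde Z)+D(N)\lesssim b\xi\ell+\sqrt{\frac{n\sigma^2}{b_\infty}\cdot b_\infty\ell}+b_\infty\ell+\sqrt{Kb_\infty s\cdot b_\infty\ell}\le\frac{4G}{\sqrt c}.$$

So $D(Z)<G/4$ for a large enough universal $c$. In both cases the failure probability is at most $(2n^2+5n)2^{-q}\le n^52^{-q}\le n^{-\beta}$. ∎

**Remark 6** *LCX allow any fixed $\beta>0$. For $\beta<1$, the statement with $c/\beta$ in place of $c$ follows from the case $\beta=1$.*

*Some dependence on $\beta$ is unavoidable in this range. Take a single cluster, $b=1/2$ and $b_\infty=1$. Let $w=-1/2$ under $\nu$. Under $\mu$, let $w=2$ with probability $(\log n)/(2n)$ and $w=0$ otherwise. If $c\beta<1/2$, then (5) and (7) hold for large $n$. But a random graph with this edge probability has an isolated node with probability tending to one (Erdős and Rényi, 1960). Setting that node's row and column of $Y^*$ to zero gives another feasible matrix with the same objective value.*

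## 5. Conclusion

The recovery theorem of LCX follows from one certificate and one count of words, for clustering and bi-clustering alike. The count is coarse, but it matches the logarithmic factors in the theorem. As LCX note in their Remark 20, finer spectral estimates can improve the factor $\sqrt{\log n}$ in the variance term of (4). Because Lemma 3 is deterministic, such an estimate can take the place of Lemma 4(b). It would be interesting to obtain that improvement from an equally short count.
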